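# The relative density with a smooth reference: exact minimax risk and a sharp threshold for the optimality of ranks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines what two samples of comparable size reveal about their relative density beyond their ranks. The relative density ranges over a Sobolev ball of order $\beta>1/2$, localized around a smooth centre that is positive on $(0,1)$. The log quantile density of the unknown reference distribution ranges over a Sobolev ball of order $\gamma$. We find the exact asymptotic minimax integrated squared risk. It equals the risk with a known reference if $\gamma>\beta$, and the risk of the best rank estimator if $\gamma<\beta$. For $\gamma=\beta$ it increases from the first value to the second, which it reaches at a finite, explicit radius of the reference ball. A single data-driven estimator attains all these constants. For $\beta\ge1$ and a centre bounded away from zero, a second explicit radius separates the models in which rank procedures are asymptotically minimax for every bounded loss from those in which they are not.

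**Keywords** Adaptive estimation · Pinsker constant · Presmoothing · Quantile density · Rank procedures · Two-sample problem

## 1 Introduction

Comparing a population with a reference population is a basic task in medicine and in the social sciences. Let $X_0$ and $X$ have distribution functions $F_0$ and $F$, with $F_0$ continuous. The distribution function $R$ of $F_0(X)$ is called the relative distribution, and its density $r$ the relative density. The ROC curve is $1-R(1-t)$, and $r\circ F_0$ is the likelihood ratio. Since $r$ does not change under increasing transformations of the measurement scale, it is usually estimated from ranks; see Ćwik and Mielniczuk (1993), Handcock and Janssen (2002) and Chagny and Lacour (2015).

For samples of size $n$ from $F_0$ and $m$ from $F$, Molanes-López and Cao (2008) proved that the mean integrated squared error (MISE) of the estimator with kernel $K$ and bandwidth $b$ has leading variance term

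$$\frac{\int K^2}{b}\left(\frac1m+\frac{\int r^2}{n}\right).\tag{1}$$

The second summand is due to the estimation of $F_0$. They obtained the same expression for a slightly presmoothed estimator of $F_0$, although presmoothing gave clearly smaller errors in their simulations. They left the joint choice of the two bandwidths open.

A more basic question lies behind this observation. Once the reference is assumed to be smooth, the model is no longer invariant, and invariance no longer justifies the use of ranks. Do the numerical values then carry further information about $r$? If so, how much, and can it be extracted without knowing the smoothness? We answer these questions for Sobolev classes and comparable sample sizes.

The closest earlier results concern rates. Chagny and Lacour (2015) constructed rate-optimal adaptive estimators of $r$. Holzmann and Meister (2026) obtained optimal rates for the density ratio, assuming smoothness of the ratio only. Rates cannot decide our questions, because all the minimax risks compared below have the same order. Exact constants for a single unknown curve are due to Pinsker (1980) and Efroimovich and Pinsker (1982), with local and heteroscedastic versions in Golubev (1991) and Efromovich and Pinsker (1996). Here there are two unknown curves, and their least favourable perturbations are perfectly correlated. Classical optimality results for invariant procedures concern local alternatives, finite-dimensional parameters or unrestricted distributions (Hájek and Šidák 1967; Bickel and Ritov 1997; Yu and Chow 1991). To our knowledge, the constant for a smooth reference and the two thresholds found here are new.

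Section 2 gives the exact minimax risk. Section 3 presents an estimator that attains it without knowledge of either smoothness class. Section 4 treats all bounded losses at once. Two examples are given in Sect. 5, and the proofs are collected in Sect. 6.

## 2 Minimax risk for the relative density

We observe two independent samples, $X_{01},\dots,X_{0n}$ from $F_0$ and $X_1,\dots,X_m$ from $F=R\circ F_0$. Throughout, $n\to\infty$ and

$$m/n\to\lambda\in(0,\infty).$$

A *rank rule* is a possibly randomized function of the sequence of sample labels of the ordered pooled observations. Its distribution depends on $r$ but not on $F_0$.

We write $\|\cdot\|$ for the $L^2$ norm. For $s\ge0$, $H^s$ is the Sobolev space on $(0,1)$. Its squared norm $\|u\|_s^2$ is the smallest value of $(2\pi)^{-1}\int(1+\omega^2)^s|\hat u(\omega)|^2d\omega$ among the extensions of $u$ to $\mathbb R$. The relative density ranges over

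$$\mathcal R_n=\{\text{densities } r \text{ on }[0,1]:\ \|r-r_*\|_\beta^2\le Q,\ \|r-r_*\|_\infty\le1/\log n\}.$$

The smoothness of the reference is measured on the same scale, through its quantile density $q=(F_0^{-1})'$ (Parzen 1979). Let $\mathcal F(\gamma,Q_0)$ be the set of continuous $F_0$ whose quantile function is locally absolutely continuous on $(0,1)$, with $\|\log q\|_\gamma^2\le Q_0$. We use the following conditions.

(R1) $\beta>1/2$, $Q>0$, and $r_*\in C^\infty[0,1]$ is a density that is positive on $(0,1)$.

(F1) $\gamma\ge0$ and $0<Q_0<\infty$.

Define $h=m^{-1/(2\beta+1)}$ and

$$\tau=\begin{cases}0,&\gamma>\beta,\\ Q_0,&\gamma=\beta,\\ \infty,&\gamma<\beta,\end{cases}\qquad \sigma^2=r_*+\lambda r_*^2,\qquad c=\frac{\lambda}{1+\lambda r_*}.$$

Pinsker's constant at noise level $x$ is

$$\Pi(x)=\{(2\beta+1)Q\}^{1/(2\beta+1)}\left\{\frac{\beta x}{\pi(\beta+1)}\right\}^{2\beta/(2\beta+1)}.$$

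Let $I\subset[0,1]$ be an interval of positive length, and let $d\varpi=\pi^{-1}dt\,d\omega$ on $I\times(0,\infty)$. Put

$$B_\rho(\theta,\eta)=\frac{\theta^2}{1+(\theta-\rho\eta)^2/\rho+\eta^2/\lambda}$$

and

$$\Gamma_I(\tau)=\sup\left\{\int B_{r_*(t)}(\theta,\eta)\,d\varpi:\ \int\omega^{2\beta}\theta^2d\varpi\le Q,\ \int\omega^{2\beta}\eta^2d\varpi\le\tau\right\},\tag{2}$$

where $\theta$ and $\eta$ are measurable functions of $(t,\omega)$.

**Theorem 1** (Minimax risk) *Assume (R1) and (F1).*

(i) *With the infimum taken over all estimators,*

$$\lim_{n\to\infty}h^{-2\beta}\inf_{\tilde r}\ \sup_{r\in\mathcal R_n,\ F_0\in\mathcal F(\gamma,Q_0)}E\int_I(\tilde r-r)^2=\Gamma_I(\tau).$$

(ii) *The function $\Gamma_I$ is continuous and concave on $[0,\infty)$. It is strictly increasing on $[0,\tau_I]$ and constant on $[\tau_I,\infty]$, where*

$$\tau_I=Q\,\frac{\int_Ic^2\sigma^2}{\int_I\sigma^2}.$$

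*Its extreme values are $\Gamma_I(0)=\Pi(\int_Ir_*)$ and $\Gamma_I(\infty)=\Pi(\int_I\sigma^2)$.*

(iii) *If $F_0$ is known, the limit in* (i) *is $\Gamma_I(0)$. If only rank estimators are allowed, it is $\Gamma_I(\infty)$. Hence ranks are asymptotically minimax for this loss if and only if $\tau\ge\tau_I$.*

*Remark 1* In (2), $\theta$ and $\eta$ are the amplitudes of a joint perturbation of $r$ and $\log q$ at position $t$ and frequency $\omega/h$. The hardest direction is $\eta=c\theta$, which leaves the pooled distribution unchanged to first order. Ranks are optimal precisely when the reference class has room for this direction. Formula (5) below expresses $\Gamma_I(\tau)$ as an infimum over two real numbers.

## 3 A data-driven estimator

Let $X_{0(1)}<\dots<X_{0(n)}$ be the ordered reference sample, with $X_{0(0)}=-\infty$ and $X_{0(n+1)}=\infty$. For $i/(n+1)\le t<(i+1)/(n+1)$, $0\le i\le n$, define

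$$S(t)=\frac{n+1}{m}\#\{j:X_{0(i)}<X_j\le X_{0(i+1)}\},\qquad D(t)=(n+1)(X_{0(i+1)}-X_{0(i)}).$$

We set $D=0$ for $i\in\{0,n\}$, and $S=D=0$ outside $[0,1)$. For a positive or negative bandwidth $b$,

$$\hat r_b(t)=\frac1b\int_t^{t+b}S,\qquad \hat q_b(t)=\frac1b\int_t^{t+b}D$$

are one-sided kernel estimators of $r$ and $q$. A gap that is long by chance inflates both $S$ and $D$. Thus $\hat q_b$ can serve as a control variate for $\hat r_b$, to the extent that $q$ is smooth. The following steps let the data decide how far to rely on it.

**Step 1.** Set aside $m'=\lceil m/\log n\rceil$ and $n'=\lceil n/\log n\rceil$ randomly chosen observations from the two samples. Let $S'$ be the function $S$ computed from them.

**Step 2.** From the remaining observations compute $\hat r_b$ and $\hat q_b$ for all $b=\pm ke^{-j/\log n}$, with integers $1\le k\le\log n$ and $1\le j\le\log^2n$.

**Step 3.** Divide $[0,1]$ into $\lceil\log n\rceil$ equal cells. On each cell, let $\hat r$ be the $L^2$ projection of $S'$ onto the span of the functions from Step 2.

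Step 3 is linear aggregation in the sense of Nemirovski (2000) and Rigollet and Tsybakov (2007). The estimator does not depend on $\beta,Q,\gamma,Q_0,r_*$ or $I$.

For a continuous $F_0$, let $A_\beta(F_0)$ be the set of $t\in(0,1)$ that have a neighbourhood on which $F_0^{-1}$ is absolutely continuous and $\log q$ coincides with an element of $H^\beta$. This open set may be empty.

**Theorem 2** (Adaptation) *Assume (R1).*

(i) *Under (F1), $\hat r$ attains the limit in Theorem* 1(i).

(ii) *For every fixed continuous $F_0$,*

$$\limsup_{n\to\infty}h^{-2\beta}\sup_{r\in\mathcal R_n}E\int_I(\hat r-r)^2\le\Pi\left(\int_Ir_*+\lambda\int_{I\setminus A_\beta(F_0)}r_*^2\right).\tag{3}$$

(iii) *If the supremum in* (3) *is also taken over all continuous $F_0$, the bound holds with $\Gamma_I(\infty)$ on the right.*

*Remark 2* Suppose that $F_0$ has a positive density with $\lceil\beta\rceil$ continuous derivatives on an open set of probability one. Then $A_\beta(F_0)$ has full measure, and $\hat r$ attains the minimax risk for a known reference. For $\beta=2$ this covers every reference allowed for the presmoothed estimator of Molanes-López and Cao (2008). The cost represented by the second summand of (1) can therefore be removed completely. By (iii), the estimator that removes it still meets the rank bound when the reference is arbitrary.

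## 4 Rank procedures in general decision problems

A decision problem about $r$ consists of an action space and a measurable loss $W(r,\cdot)$ with values in $[0,1]$. Both may depend on $n$. This covers tests, confidence statements and estimation with any truncated loss. For classes $\mathcal R$ and $\mathcal F$, put

$$\Delta_n(\mathcal R,\mathcal F)=\sup_W\left\{\inf_{\text{rank rules}}\ \sup_{\mathcal R\times\mathcal F}EW-\inf_{\text{all rules}}\ \sup_{\mathcal R\times\mathcal F}EW\right\}.$$

**Theorem 3** (Optimality of ranks)

(i) *Let $\beta\ge1$, and let $\mathcal R$ be any set of densities that is bounded in $H^\beta$ and uniformly bounded away from zero. There is a finite $Q_0$ such that $\Delta_n(\mathcal R,\mathcal F(\gamma,Q_0))\to0$ for every $0\le\gamma\le\beta$.*

(ii) *Assume (R1), (F1), $\beta\ge1$ and $\min r_*>0$. Then $\Delta_n(\mathcal R_n,\mathcal F(\gamma,Q_0))\to0$ if*

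$$\tau>\bar\tau:=\frac{\lambda^2Q}{(1+\lambda\min r_*)^2}.\tag{4}$$

(iii) *Assume (R1) and (F1). If $\tau<\bar\tau$, then $\liminf\Delta_n(\mathcal R_n,\mathcal F(\gamma,Q_0))>0$.*

*Remark 3* Parts (i) and (ii) are asymptotic statements of Hunt–Stein type (see Lehmann and Romano 2005) for models that are not invariant. Their proof is constructive. Given any rule, keep the labels and replace the pooled order statistics by independent artificial ones, a device that goes back to Bell and Doksum (1965). At each $r$, the risk of the new rule exceeds the largest risk of the original rule over $F_0$ by at most $o(1)$, uniformly.

*Remark 4* We do not settle the case $\tau=\bar\tau$, nor whether (i) and (ii) extend to $1/2<\beta<1$.

## 5 Two examples

Consider first two nearly equal populations, $r_*\equiv1$, with $m=n$ and $\gamma=\beta\ge1$. Then $\tau_I=\bar\tau=Q/4$. If $Q_0>Q/4$, ranks are asymptotically minimax in every decision problem with bounded loss. If $Q_0<Q/4$, they already fail to be minimax for the MISE. For a nonconstant centre we have $\tau_{[0,1]}<\bar\tau$. Between these two values, ranks are optimal for the global MISE but not for the MISE on a suitable subinterval.

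Consider next model (a) in the simulations of Molanes-López and Cao (2008). The reference is Weibull, and we take $r_*$ to be the beta density with parameters 14 and 17, for which $\int r_*^2\approx3.17$. Let $m=n$ and $\beta=2$. By Theorems 1 and 2, the maximal MISE over $\mathcal R_n$ of any rank estimator is asymptotically at least $(1+\int r_*^2)^{4/5}\approx3.1$ times that of $\hat r$. This comparison is asymptotic; we make no claim about small samples.

## 6 Proofs

The theorems follow from six lemmas. The letter $C$ denotes constants that do not depend on $n$. We use three facts about $H^\beta$, $\beta>1/2$. Call a sequence *null* if it is bounded in $H^\beta$ and tends to zero uniformly.

(P1) The space $H^\beta$ is compactly embedded in $C[0,1]$ and in $H^s$ for $s<\beta$, and

$$\|uv\|_\beta\le C(\|u\|_\infty\|v\|_\beta+\|u\|_\beta\|v\|_\infty).$$

For smooth $\Theta$, the map $u\mapsto\Theta\circ u$ is bounded and Lipschitz on bounded subsets of $H^\beta$, with constants at most a multiple of a $C^k$ norm of $\Theta$, $k=k(\beta)$ (Runst and Sickel 1996). Consequently a null sequence $u_n$ tends to zero weakly in $H^\beta$, and $e^{u_n}-1-u_n$ and $\log(1+u_n)-u_n$ tend to zero in $H^\beta$.

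(P2) Identify elements of $H^\beta$ with their extensions of minimal norm. This identification is a linear isometry. Let $\Lambda$ be the Fourier multiplier $(1+\omega^2)^{\beta/2}$. If $w\in H^\beta(\mathbb R)$ and $u_n$ is null, then $\|\Lambda(wu_n)-w\Lambda u_n\|\to0$.

Indeed, for $w\in C_c^\infty$ the Fourier kernel of $\Lambda w\Lambda^{-1}-w$ is bounded by $C|\hat w(\omega-\omega')|(1+|\omega-\omega'|)^{\beta+1}/(1+|\omega'|)$. This is square integrable, so the operator is compact. Compactness for general $w$ follows by density and the product inequality.

(P3) Let $\varphi$ be continuous and vanish at infinity, and let $\varphi^{[h]}$ be the Fourier multiplier $\varphi(h\omega)$. Its commutator with a bounded uniformly continuous function tends to zero in operator norm on $L^2(\mathbb R)$ as $h\to0$. This follows from Young's inequality if $\varphi$ is the transform of an integrable function, and in general by uniform approximation.

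### 6.1 The constant

For $\rho\ge0$, $x>0$ and $y\ge0$, define

$$V_\rho(a,b)=\rho a^2+\lambda(\rho a-b)^2,\qquad \phi(\rho;x,y)=\min\left\{V_\rho(a,b):\frac{(1-a)^2}{x}+\frac{b^2}{y}\le1\right\},$$

where $y=0$ means that $b=0$. Put

$$\Phi(\rho;\mu,\nu)=\frac1\pi\int_0^\infty\phi(\rho;\mu\omega^{2\beta},\nu\omega^{2\beta})\,d\omega.$$

The integrand vanishes for $\mu\omega^{2\beta}\ge1$, and $\Phi$ is continuous in $\rho$.

**Lemma 1** *Theorem* 1(ii) *holds, and for $0\le\tau<\infty$,*

$$\Gamma_I(\tau)=\inf_{\mu,\nu>0}\left\{\mu Q+\nu\tau+\int_I\Phi(r_*(t);\mu,\nu)\,dt\right\}.\tag{5}$$

*Proof* We first recall Pinsker's calculation. For $\varsigma>0$, the maximum of $\theta^2\varsigma/(\theta^2+\varsigma)-x\theta^2$ is $\varsigma(1-\sqrt x)_+^2$. It is attained only at $\theta^2=\varsigma(x^{-1/2}-1)_+$. Take $\varsigma=\varsigma(t)$ and $x=\mu\omega^{2\beta}$, with $\mu$ chosen so that the maximizer satisfies $\int\omega^{2\beta}\theta^2d\varpi=Q$. Integration gives

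$$\sup_{\int\omega^{2\beta}\theta^2d\varpi\le Q}\int\frac{\theta^2\varsigma}{\theta^2+\varsigma}d\varpi=\Pi\Big(\int_I\varsigma\Big)=\min_{\mu>0}\left\{\mu Q+\int\varsigma\,(1-\sqrt\mu\,\omega^\beta)_+^2d\varpi\right\}.\tag{6}$$

The choice $\varsigma=r_*$ gives the value of $\Gamma_I(0)$.

Next,

$$(\theta-r_*\eta)^2/r_*+\eta^2/\lambda\ge\theta^2/\sigma^2,$$

with equality exactly when $\eta=c\theta$. So $\varsigma=\sigma^2$ gives the value of $\Gamma_I(\infty)$. Let $\theta_*$ and $\mu_*$ be the corresponding maximizer and multiplier. Since $\int\omega^{2\beta}c^2\theta_*^2d\varpi=\tau_I$, we have $\Gamma_I(\tau)=\Gamma_I(\infty)$ for $\tau\ge\tau_I$.

Conversely, suppose that $\Gamma_I(\tau)=\Gamma_I(\infty)$, and take a maximizing sequence $(\theta_k,\eta_k)$ in (2). The amount by which $B_{r_*}(\theta_k,\eta_k)-\mu_*\omega^{2\beta}\theta_k^2$ falls short of its pointwise maximum tends to zero in $L^1(\varpi)$. Along a subsequence it tends to zero almost everywhere. Where $\theta_*\ne0$, that maximum is positive and is attained only at $\pm(\theta_*,c\theta_*)$, while the upper limit of the function at infinity is nonpositive. Hence $\eta_k^2\to c^2\theta_*^2$ there, and Fatou's lemma gives $\tau\ge\tau_I$.

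As a function of $(Q,\tau)$, the value (2) is concave. Indeed, given two feasible pairs and $p\in(0,1)$, Lyapunov's convexity theorem provides a set carrying the fraction $p$ of each of the six integrals involved. Use the first pair on this set and the second on its complement. Strict monotonicity on $[0,\tau_I]$ now follows from concavity and the preceding paragraph.

To prove (5), minimize a quadratic to obtain

$$B_\rho(\theta,\eta)=\min_{a,b}\left[V_\rho(a,b)+\{(1-a)\theta+b\eta\}^2\right].\tag{7}$$

We claim that, for $\rho,x,y>0$,

$$\max_{\theta,\eta}\{B_\rho(\theta,\eta)-x\theta^2-y\eta^2\}=\phi(\rho;x,y).\tag{8}$$

The inequality $\le$ follows from (7) and the Cauchy–Schwarz inequality. If $x\ge1$, equality holds at $(0,0)$. If $x<1$, the minimizer $(a,b)$ defining $\phi$ lies on the boundary of the ellipse and has a Lagrange multiplier $\kappa>0$. Take

$$(\theta,\eta)=\sqrt\kappa\,\big((1-a)/x,\ b/y\big).$$

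Then $(a,b)$ satisfies the first-order conditions in (7). Thus $B_\rho=\phi+\kappa$, while $x\theta^2+y\eta^2=\kappa$. This proves (8), and with it the inequality $\le$ in (5).

For $\tau>0$, let $(\mu_0,\nu_0)\ge0$ be a supergradient of (2) at $(Q,\tau)$. For $\mu>\mu_0$, $\nu>\nu_0$ and every pair with finite constraint integrals,

$$\int\{B_{r_*}-\omega^{2\beta}(\mu\theta^2+\nu\eta^2)\}\,d\varpi\le\Gamma_I(\tau)-\mu_0Q-\nu_0\tau.$$

Insert the maximizers in (8), restricted to increasing sets on which they are bounded. By monotone convergence, $\int_I\Phi(r_*;\mu,\nu)$ satisfies the same bound. Letting $(\mu,\nu)\downarrow(\mu_0,\nu_0)$ proves (5).

Finally,

$$\phi(\rho;x,0)=(\rho+\lambda\rho^2)(1-\sqrt x)_+^2,\qquad \phi(\rho;x,y)\downarrow\rho(1-\sqrt x)_+^2\quad(y\uparrow\infty).\tag{9}$$

Together with (6), this proves (5) at $\tau=0$. By (5), $\Gamma_I$ is upper semicontinuous. Being nondecreasing and concave, it is continuous on $[0,\infty)$. □

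### 6.2 The lower bound

The use of oscillating functions on small blocks follows Golubev and Nussbaum (1990).

**Lemma 2** *Assume (R1) and (F1). For every $\delta>0$ there is $M<\infty$ such that*

$$\liminf_{n\to\infty}\inf_{\tilde r}\sup_{\mathcal R_n\times\mathcal F(\gamma,Q_0)}E\min\left\{h^{-2\beta}\int_I(\tilde r-r)^2,\ M\right\}\ge\Gamma_I(\tau)-\delta.$$

*If $\tau=0$, this also holds with $F_0$ fixed and uniform.*

*Proof* By scaling, approximation and Fatou's lemma, there are continuous $\theta,\eta$ with compact support in $\operatorname{int}I\times(0,\infty)$ such that $\int B_{r_*}d\varpi>\Gamma_I(\tau)-\delta/2$. They can be chosen to satisfy both constraints strictly, except that $\eta=0$ if $\tau=0$.

*The prior.* Fix a small $\epsilon>0$ and a smooth function $0\le w\le1$, equal to one on $[0,1]$ and supported in $(-\epsilon,1+\epsilon)$. Let $\psi_{k1}$ and $\psi_{k2}$ be the derivatives of

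$$\sqrt2\,w(x)\frac{\sin2\pi kx}{2\pi k}\qquad\text{and}\qquad\sqrt2\,w(x)\frac{\cos2\pi kx}{2\pi k}.$$

They have integral zero, and their restrictions to $[0,1]$ are orthonormal. For large $k$ and $s\in\{0,\beta\}$,

$$(2\pi k)^{-2s}\,\frac1{2\pi}\int|\omega|^{2s}|\hat\psi_{kl}|^2d\omega\le1+3\epsilon,\tag{10}$$

because the left side tends to $\int w^2$.

Fix a large $T$, and put $t_j=j(1+2\epsilon)Th$ and $\omega_k=2\pi k/T$. For each index $\iota=(j,k,l)$ with $(t_j,\omega_k)$ in the support of $(\theta,\eta)$, let

$$\psi_\iota(x)=(Th)^{-1/2}\psi_{kl}\big((x-t_j)/(Th)\big),\qquad\theta_\iota=\theta(t_j,\omega_k),\qquad\eta_\iota=\eta(t_j,\omega_k).$$

Different values of $j$ give disjoint blocks, each with a bounded number of indices. For large $T$, (10) applies to all of them. If $\varphi$ is continuous and vanishes off the support of $(\theta,\eta)$, then

$$\lim_{T\to\infty}\lim_{n\to\infty}h\sum_\iota\varphi(t_j,\omega_k)=(1+2\epsilon)^{-1}\int\varphi\,d\varpi.\tag{11}$$

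Let the $\xi_\iota$ be independent, with a smooth symmetric density of compact support, variance at most one and Fisher information at most $1+\epsilon$. A smoothly truncated normal density will do. Set

$$g=m^{-1/2}\sum_\iota\xi_\iota\theta_\iota\psi_\iota,\qquad v=m^{-1/2}\sum_\iota\xi_\iota\eta_\iota\psi_\iota,\qquad f_0=1-v,\qquad f=r_*+g-\bar rv,$$

where $\bar r=r_*(t_j)$ on block $j$. For large $n$, $f_0$ and $f$ are densities on $[0,1]$. We take them as the densities of the two samples.

*Membership in the model.* Write $u=O^*(a)$ if $\|u^{(i)}\|_\infty\le C_iah^{-i}$ for every $i\ge0$, uniformly in $\xi$. Then $g,v=O^*(h^\beta)$. The map $F_0$ preserves each block, and both $F_0$ and $F_0^{-1}$ differ from the identity by $O^*(h^{\beta+1})$. Since

$$r\circ F_0=r_*+g+\frac{(r_*-\bar r+g)v}{1-v},\qquad(\log q)\circ F_0=-\log(1-v),$$

we obtain

$$r-r_*-g=O^*(h^{\beta+1}+h^{2\beta}),\qquad\log q-v=O^*(h^{2\beta}).\tag{12}$$

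These remainders vanish near 0 and 1. They are $o(h^\beta)$ in $L^2$ and, by interpolation between integer orders, $o(1)$ in $H^\beta$.

The squared $H^\beta(\mathbb R)$ norm of $g$ is a quadratic form $\xi^{\mathsf T}\Sigma\xi$. By (10), (11) and $m^{-1}h^{-2\beta}=h$, we have $\limsup\operatorname{tr}\Sigma<Q$ if $\epsilon$ is small and $T$ is large. Disjointness of the blocks gives $\|g^{(i)}\|^2\le C_im^{-1}h^{-2i}|\xi|^2$, so interpolation gives $\|\Sigma\|_{\rm op}\le Ch$. The variance of the form is at most $C\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma=O(h)$. Hence $r\in\mathcal R_n$ with prior probability tending to one.

The same argument shows that $F_0\in\mathcal F(\gamma,Q_0)$ with probability tending to one if $\gamma=\beta$. If $\gamma<\beta$, then $\|\log q\|_\gamma\to0$ uniformly. If $\gamma>\beta$, then $\log q=0$.

*The Bayes risk.* With $\rho=r_*(t_j)$, the Fisher information of the two samples for $\xi_\iota$ is

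$$\|\psi_\iota\|^2\{(\theta_\iota-\rho\eta_\iota)^2/\rho+\eta_\iota^2/\lambda+o(1)\},$$

uniformly in $\xi$ and $\iota$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error of a real parameter from below by the reciprocal of the sum of the prior information and the mean sample information. Apply it to each $\xi_\iota$, conditionally on the others. Bessel's inequality on the intervals $[t_j,t_j+Th]$ then gives, for every estimator,

$$h^{-2\beta}E\int_I(\tilde r-r_*-g)^2\ge\frac{h}{1+3\epsilon}\sum_\iota B_{r_*(t_j)}(\theta_\iota,\eta_\iota)-o(1).\tag{13}$$

All the densities $r$ in the support of the prior lie in an $L^2(I)$ ball with centre $r_*$ and radius $M_1h^\beta$, for some $M_1$. Project $\tilde r$ onto this ball. The normalized loss of the projection is at most the truncated loss of $\tilde r$, with $M=4M_1^2$. Parameters outside the model therefore contribute $o(1)$ to its Bayes risk. Apply (13) to the projection and use (11) and (12), with $\epsilon$ small and $T$ large. □

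### 6.3 The upper bound

Put $U_i=F_0(X_{0(i)})$, with $U_0=0$ and $U_{n+1}=1$. For $i/(n+1)\le t<(i+1)/(n+1)$, define

$$\mathcal Tu(t)=(n+1)\int_{U_i}^{U_{i+1}}u,\qquad e=\mathcal T1-1,\qquad\zeta=S-\mathcal Tr.$$

If $1\le i<n$ and $F_0^{-1}$ is absolutely continuous on $[U_i,U_{i+1}]$, then $D(t)=\mathcal Tq(t)$ almost surely.

**Lemma 3** (i) *For $0<s<1$, $\ E\|\mathcal Tu-u-ue\|^2\le C_sn^{-s}\|u\|_s^2$.*

(ii) *The processes $e$ and $\zeta$ are centred and uncorrelated. For $\varphi\in L^2(0,1)$,*

$$E\Big(\int\varphi e\Big)^2\le\frac{\|\varphi\|^2}{n},\qquad E\Big(\int\varphi\zeta\Big)^2\le\frac1m\int\varphi^2\,E\mathcal Tr.$$

*Moreover, $E\mathcal Tr(t)$ is the mean of $r$ under the beta distribution with parameters $i+1$ and $n-i+1$.*

*Proof* Two points $x,x'$ both lie in $(U_i,U_{i+1})$ with probability $\binom ni(x\wedge x')^i(1-x\vee x')^{n-i}$. The Cauchy–Schwarz inequality and integration over $x'$ give

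$$E\{\mathcal Tu(t)-u(t)\mathcal T1(t)\}^2\le\int_0^1k(t,x)\{u(x)-u(t)\}^2dx,$$

where $k(t,x)=(n+1)P(Y\in\{i,i+1\})$ and $Y$ is binomial with parameters $n+1$ and $x$.

Let $d=(n+1)|t-x|$, and suppose that $d>10$. By unimodality, for each $i'\in\{i,i+1\}$ there are at least $d/4$ integers at distance at least $d/2$ from $EY$ whose probability is at least $P(Y=i')$. Hence, for every $d$,

$$d^{1+2s}P(Y\in\{i,i+1\})\le C(1+E|Y-EY|^{2s})\le Cn^s.$$

Thus $k(t,x)\le Cn^{-s}|t-x|^{-1-2s}$. Part (i) follows from the standard bound

$$\iint\{u(x)-u(t)\}^2|x-t|^{-1-2s}dx\,dt\le C_s\|u\|_s^2.$$

Part (ii) follows from the covariance matrix of the Dirichlet vector of spacings and from the conditional multinomial distribution of the counts. The formula for $E\mathcal Tr$ is the case $x=x'$ of the probability above. □

A *step kernel* is a compactly supported function that is constant on the intervals $(k/M,(k+1)/M)$, $k\in\mathbb Z$, for some integer $M$. Call a pair $(K,L)$ of step kernels *admissible* for $(\mu,\nu)$ if the functions

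$$a(\omega)=\frac{1-\hat K(\omega)}{|\omega|^\beta},\qquad b(\omega)=\frac{\hat L(\omega)}{|\omega|^\beta}\tag{14}$$

tend to zero at the origin and satisfy $|a|^2/\mu+|b|^2/\nu\le1$. For $\nu=0$ we require $L=0$.

**Lemma 4** *For $\rho\ge0$, $\mu>0$, $\nu\ge0$ and $\epsilon>0$, there is an admissible pair with*

$$\rho\|K\|^2+\lambda\|\rho K-L\|^2\le\Phi(\rho;\mu,\nu)+\epsilon.$$

*There are also admissible pairs $(K,0)$ with $K$ supported in either half-line.*

*Proof* Take the minimizers defining $\phi(\rho;\mu|\omega|^{2\beta},\nu|\omega|^{2\beta})$ as an even measurable function of $\omega$, equal to $(0,0)$ when $\mu|\omega|^{2\beta}\ge1$. This function is bounded. Replace it by $(1,0)$ on $[-\delta,\delta]$, dilate it by the factor $1+\delta$, and mollify it at scale $\delta^2/8$.

The ellipses are convex and increase with $|\omega|$. So the resulting smooth pair satisfies the constraint with a constant smaller than one, and it equals $(1,0)$ near the origin. As $\delta\to0$ it converges to the original pair in $L^2$. By Parseval's identity, its inverse transforms satisfy the variance bound with $\epsilon/2$ when $\delta$ is small.

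Let $k=\lfloor\beta\rfloor$. Step kernels are dense in $L^2\cap L^1((1+|x|)^{k+1}dx)$. We can therefore approximate these two Schwartz functions in that space by step kernels with the same moments of orders $0,\dots,k$. The transforms change by an arbitrarily small multiple of $\min(1,|\omega|^{k+1})$, which preserves admissibility.

For the last assertion, take a one-sided step kernel with integral one and vanishing moments of orders $1,\dots,k$. Compress it by a large integer factor. □

**Lemma 5** *Assume (R1), and let $A\subset(0,1)$ be a finite, possibly empty, union of open intervals. Consider a sequence of models with $r=r_*+g_n\in\mathcal R_n$. Suppose that on $A$ the quantile function of the reference is locally absolutely continuous with derivative $q_n=\exp(\ell+v_n)$, where $\ell\in H^\beta$, $v_n$ is null and $\limsup\|v_n\|_\beta^2\le\tau'<\infty$. Then, for all $\mu,\nu>0$,*

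$$\limsup h^{-2\beta}E\int_I(\hat r-r)^2\le\mu Q+\nu\tau'+\int_I\Phi\big(r_*(t);\mu,\nu1_A(t)\big)\,dt.$$

*If $A=\emptyset$, this remains true when the $\hat q_b$ are omitted from Step* 2.

*Proof* Since $\beta>1/2$, we can fix $s$ with $2\beta/(2\beta+1)<s<\min(1,\beta)$. Fix also $0<\epsilon<1$, and let $I'$ be the $\epsilon$-neighbourhood of $I$ in $[0,1]$.

*Reduction to one combination.* Let $\mathcal V$ be the space onto which $S'$ is projected. It is independent of $S'$ and has dimension $O(\log^4n)$. Applying Lemma 3(ii) to an orthonormal basis of $\mathcal V$, and Lemma 3(i) to the remainder, gives

$$E\|\operatorname{proj}_{\mathcal V}(S'-r)\|^2\le C\log^4n\,(1/m'+1/n')+Cn'^{-s}=o(h^{2\beta}).$$

For large $n$, the cells that meet $I$ are contained in $I'$. By Pythagoras' theorem on these cells,

$$E\int_I(\hat r-r)^2\le E\min_{\varphi\in\mathcal V}\int_{I'}(\varphi-r)^2+o(h^{2\beta}).\tag{15}$$

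From now on, $S,D,\mathcal T,e,\zeta$ refer to the samples of Step 2, whose sizes are $m(1+o(1))$ and $n(1+o(1))$.

*Choice of the combination.* To each $t\in(0,1)$ attach the pair given by Lemma 4 for $(r_*(t),\mu,\nu1_A(t),\epsilon)$. To 0 and 1 attach one-sided pairs that look into $[0,1]$. For a pair $(K,L)$, write

$$\mathsf v(x)=r_*(x)\|K\|^2+\lambda\|r_*(x)K-L\|^2.$$

Give each point a neighbourhood in $[0,1]$ of radius at most $\epsilon$. For $t\in(0,1)$, require its closure to lie in $(0,1)$, and in $A$ if $t\in A$. Require also that $\mathsf v(x)\le\Phi(r_*(x);\mu,\nu1_A(t))+2\epsilon$ on it.

Choose a finite subcover $O_j$, with pairs $(K_j,L_j)$ and functions $\mathsf v_j$, and a continuous partition of unity $\chi_j$ subordinate to it. Extend the $\chi_j$ by constants outside $[0,1]$. The points within $\epsilon$ of $\partial A\cup\{0,1\}$ have measure $O(\epsilon)$, and the $\mathsf v_j$ are bounded on $O_j$ independently of $\epsilon$. Therefore

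$$\int_{I'}\sum_j\chi_j\mathsf v_j\le\int_I\Phi(r_*;\mu,\nu1_A)+C\epsilon,\tag{16}$$

with $C$ independent of $\epsilon$.

Write $K_{j,h}=h^{-1}K_j(\cdot/h)$, and similarly for $L_j$. The kernels have a common mesh $1/M$. After multiplying $h$ by a factor $1+o(1)$, we may assume that $h/M$ is one of the numbers $e^{-i/\log n}$. Then $K_{j,h}*S$ and $L_{j,h}*D$ are linear combinations of the functions in Step 2, for large $n$. Put $q_*=e^\ell$, and let a bar denote the function obtained by freezing values at the cell midpoints. We have

$$\sum_j\bar\chi_j\,\{K_{j,h}*S-\bar q_*^{-1}L_{j,h}*D\}\in\mathcal V.\tag{17}$$

Only values of $D$ on a fixed compact subset of $A$ enter (17). By the Dvoretzky–Kiefer–Wolfowitz inequality, they equal those of $\mathcal Tq_n$ outside an event of exponentially small probability. On that event we use $\varphi=0$ in (15). It remains to study, on $O_j$,

$$K_{j,h}*S-r-q_*^{-1}L_{j,h}*\mathcal Tq_n=\mathrm{bias}_j+\mathrm{noise}_j+\mathrm{rem}_j,$$

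where

$$\mathrm{bias}_j=K_{j,h}*r-r-q_*^{-1}L_{j,h}*q_n,\qquad \mathrm{noise}_j=K_{j,h}*(\zeta+re)-q_*^{-1}L_{j,h}*(q_ne).$$

By Lemma 3(i) and Young's inequality, $E\|\mathrm{rem}_j\|^2=O(n^{-s})=o(h^{2\beta})$.

*Variance.* The functions $r$ and $E\mathcal Tr$ tend uniformly to $r_*$, and $q_n$ tends uniformly to $q_*$. Since $(mh)^{-1}\sim h^{2\beta}$, Lemma 3(ii) gives, uniformly on $O_j$,

$$E\,\mathrm{noise}_j=0,\qquad E\,\mathrm{noise}_j^2\le h^{2\beta}\{\mathsf v_j+o(1)\}.\tag{18}$$

*Bias.* On $O_j$ the convolutions involve only points of $[0,1]$, so the functions may be extended to $\mathbb R$ in any way. Let $a_j,b_j$ be the functions (14). They are continuous and vanish at zero and at infinity. Hence, uniformly for $u$ in bounded subsets of $H^\beta(\mathbb R)$,

$$h^{-\beta}(u-K_{j,h}*u)=a_j^{[h]}\Lambda u+o(1),\qquad h^{-\beta}L_{j,h}*u=b_j^{[h]}\Lambda u+o(1)$$

in $L^2$. For fixed $u$, both expressions tend to zero by dominated convergence. By (P1), $q_n=q_*+q_*v_n+o(1)$ in $H^\beta$. Using (P2) and (P3), we conclude that

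$$-h^{-\beta}\mathrm{bias}_j=a_j^{[h]}\Lambda g_n+b_j^{[h]}\Lambda v_n+o(1)\quad\text{in }L^2(O_j).$$

Multiply by $\sqrt{\chi_j}$ and move this factor inside the multipliers, by (P3). Admissibility and the Cauchy–Schwarz inequality in the frequency domain give

$$h^{-2\beta}\int_0^1\chi_j\,\mathrm{bias}_j^2\le\mu\int_{\mathbb R}\chi_j(\Lambda g_n)^2+\nu\int_{\mathbb R}\chi_j(\Lambda v_n)^2+o(1).\tag{19}$$

The sum over $j$ is at most $\mu Q+\nu\tau'+o(1)$.

The same calculations show that $K_{j,h}*S-r$ and $L_{j,h}*\mathcal Tq_n$ each have mean squared norm $O(h^{2\beta})$ on $O_j$. The bars in (17) therefore have a negligible effect. By convexity of the square, (15), (16), (18) and (19) give the claim up to $C\epsilon$. Let $\epsilon\to0$. If $A=\emptyset$, all the $L_j$ vanish, so no $\hat q_b$ has been used. □

*Proof of Theorems 1 and 2* Theorem 1(ii) is part of Lemma 1. For the upper bounds it suffices to treat an arbitrary sequence of models, and we may pass to subsequences.

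With $A=\emptyset$ and $\tau'=0$, Lemma 5, (9) and (6) give the bound $\Gamma_I(\infty)$ for arbitrary continuous references. This proves Theorem 2(iii) and the upper bound for $\gamma<\beta$. It also shows that a rank estimator attains $\Gamma_I(\infty)$.

If $\gamma\ge\beta$, we may assume that $\log q_n$ converges weakly in $H^\beta$ to some $\ell$. Then $v_n=\log q_n-\ell$ is null, and $\limsup\|v_n\|_\beta^2\le\tau$. For $\gamma=\beta$ this follows by expanding the square, and for $\gamma>\beta$ by compact embedding. Lemma 5 with $A=(0,1)$, together with (5), gives the bound $\Gamma_I(\tau)$. With Lemma 2, this proves Theorems 1(i) and 2(i).

A known reference can be transformed to the uniform distribution, so the case $\tau=0$ gives the first assertion of Theorem 1(iii). The risk of a rank estimator does not depend on $F_0$. Hence Lemma 2 with $\gamma=0$ gives the lower bound in the second assertion.

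For Theorem 2(ii), let $A$ be a finite union of open intervals with closure in $A_\beta(F_0)$. By a smooth partition of unity, $\log q$ agrees on $A$ with some $\ell\in H^\beta$. Apply Lemma 5 with $v_n=0$. Let $\nu\to\infty$, use (9) and (6), and let $A$ increase to $A_\beta(F_0)$. □

### 6.4 General losses

Put $N=m+n$, $\alpha=m/N$ and $J(t)=(1-\alpha)t+\alpha R(t)$. Given $r$ and a continuous distribution function $H$, the reference $F_0=J^{-1}\circ H$ makes the pooled distribution $(1-\alpha)F_0+\alpha F$ equal to $H$. Let

$$\varphi_k(x)=\sqrt2\cos\pi kx,\qquad\Psi_k(x)=\int_0^x\varphi_k,\qquad G_\xi(x)=x+N^{-1/2}\sum_{k=1}^d\xi_k\Psi_k(x).$$

Let $H_0$ be an increasing homeomorphism of $[0,1]$. Draw $\xi$ uniformly from $\mathcal C=[-T,T]^d$, and draw the two samples with relative density $r$ and pooled distribution $H=G_\xi\circ H_0$. Let $z$ be the vector of ordered pooled observations transformed by $H_0$. Let $y\in\{0,1\}^N$ be their labels, with $y_i=1$ for observations from $F$. The distribution $P_r$ of $y$ depends only on $r$.

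**Lemma 6** *Let $\mathcal R$ be a set of densities that is bounded in $H^1$ and uniformly bounded away from zero, and let $\delta>0$. There are $d$, $T$ and probability measures $M_n$ with the following property. For large $n$ and every $r\in\mathcal R$, the distribution of $(z,y)$ is within $\delta$ of $M_n\otimes P_r$ in total variation.*

*Proof* Define $p$ by $p\circ J=\alpha r/(1-\alpha+\alpha r)$. Uniformly in $r$, we have $\|p'\|\le C$ and $p_0\le p\le1-p_0$ for some $p_0>0$. For $\mathbf p\in[p_0,1-p_0]^N$, put

$$\mathsf K_{\mathbf p}(y)=c_N1\Big\{\sum_iy_i=m\Big\}\prod_ip_i^{y_i}(1-p_i)^{1-y_i},\qquad c_N^{-1}=\binom Nm\alpha^m(1-\alpha)^n.$$

After transformation by $H$, the two samples have densities $p/\alpha$ and $(1-p)/(1-\alpha)$. Thus, given $\xi$, the vector $u=G_\xi(z)$ and the labels have joint distribution $\mathbb U(du)\,\mathsf K_{p(u)}(y)$, where $\mathbb U$ is the distribution of $N$ uniform order statistics.

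We first show that

$$\|\mathsf K_{\mathbf p}\|_{\ell^1}\le C,\qquad\|\mathsf K_{\mathbf p}-\mathsf K_{\mathbf p'}\|_{\ell^1}\le C|\mathbf p-\mathbf p'|,\tag{20}$$

where $|\cdot|$ is the Euclidean norm. Stirling's formula gives $c_N\le C\sqrt N$. By Fourier inversion, a sum of at least $N/3$ independent Bernoulli variables with parameters in $[p_0,1-p_0]$ has point probabilities at most $C/\sqrt N$. This proves the first bound.

Along the segment from $\mathbf p$ to $\mathbf p'$, the derivative of $\mathsf K$ has norm

$$c_NE\Big[\Big|\sum_iw_i(y_i-Ey_i)\Big|\,1\Big\{\sum_iy_i=m\Big\}\Big],\qquad|w_i|\le C|p_i-p_i'|,$$

with independent Bernoulli $y_i$. Split the first sum into two halves. For each half, condition on its variables and apply the bound on point probabilities to the other half. This proves the second bound in (20).

Let $\mathbb Q$ be the probability under which $\xi$ is uniform on $\mathcal C$, $u$ is independent of $\xi$ with distribution $\mathbb U$, and $z=G_\xi^{-1}(u)$. It does not depend on $r$. The distribution of $(z,y)$ is

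$$E_{\mathbb Q}[\mathsf K_{p(u)}(y);\ z\in dz].\tag{21}$$

Put $Z_k(z)=N^{-1/2}\sum_i\varphi_k(z_i)$ and $\vartheta=Z(z)-\xi\in\mathbb R^d$.

*The labels depend essentially on $\vartheta$ only.* Under $\mathbb Q$ and given $\xi$, the difference $Z_k(z)-Z_k(u)$ has mean $\xi_k$ and variance $O(1/N)$. Hence $\vartheta=Z(u)+o_{\mathbb Q}(1)$. Let $\tilde u_i$ be the point of $[0,1]$ closest to

$$i/N-N^{-1/2}\sum_{k\le d}\vartheta_k\Psi_k(i/N).$$

If $\mathbb B_N$ is the uniform empirical process of $u$, then $\sqrt N(i/N-u_i)=\mathbb B_N(u_i)$ and $Z_k(u)=-\int\varphi_k'\mathbb B_N$. Therefore

$$\varrho_N:=\sqrt N\max_i|u_i-\tilde u_i|\le\Big\|\mathbb B_N-\sum_{k\le d}Z_k(u)\Psi_k\Big\|_\infty+o_{\mathbb Q}(1).$$

By Donsker's theorem, the right side converges in distribution to the supremum norm of the remainder after $d$ terms in the sine series of a Brownian bridge. That series converges uniformly almost surely. Given $\epsilon>0$, we can thus choose $d$, independently of $T$, so that $\limsup\mathbb Q(\varrho_N>\epsilon)\le\epsilon$.

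Let $p^\sharp$ be the uncentred Hardy–Littlewood maximal function of $p'$. Then $|p(u_i)-p(\tilde u_i)|\le|u_i-\tilde u_i|\,p^\sharp(u_i)$. By the maximal inequality,

$$E_{\mathbb Q}\sum_ip^\sharp(u_i)^2=N\|p^\sharp\|^2\le CN.$$

It follows from (20) that, uniformly in $r$,

$$E_{\mathbb Q}\|\mathsf K_{p(u)}-\mathsf K_{p(\tilde u)}\|_{\ell^1}\le C\epsilon+o(1).\tag{22}$$

*The vector $\vartheta$ is nearly independent of $z$.* With respect to $d\xi\,\mathbb U(dz)$, the $\mathbb Q$-density of $(\xi,z)$ is

$$|\mathcal C|^{-1}1_{\mathcal C}(\xi)\prod_iG_\xi'(z_i).$$

Compare it with the function

$$|\mathcal C|^{-1}1_{\mathcal C}(Z)\,e^{\xi\cdot Z-|\xi|^2/2}=|\mathcal C|^{-1}1_{\mathcal C}(Z)\,e^{|Z|^2/2}\,e^{-|\vartheta|^2/2},\qquad Z=Z(z).\tag{23}$$

In the variables $(\vartheta,z)$, (23) defines a product measure.

Under $\mathbb U$, $Z$ converges in distribution to a standard normal vector $Z_\infty$. A Taylor expansion gives

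$$\sum_i\log G_\xi'(z_i)=\xi\cdot Z-|\xi|^2/2+o_{\mathbb U}(1).$$

By bounded convergence, the total mass of (23) tends to one. Likewise, the integral of the minimum of the two densities tends to

$$|\mathcal C|^{-1}\int_{\mathcal C}P(\xi+Z_\infty\in\mathcal C)\,d\xi\ge1-d/T.$$

Their $L^1$ distance is therefore at most $2d/T+o(1)$.

Now replace $u$ by $\tilde u$ in (21), and then replace the distribution of $(\vartheta,z)$ by the product measure (23). Since $\tilde u$ is a function of $\vartheta$, the result has the form $M_n\otimes P_r'$, where $M_n$ is a probability measure that does not depend on $r$. By (20) and (22), the $L^1$ error is at most $C(\epsilon+d/T)+o(1)$. Taking marginals shows that $P_r'$ is equally close to $P_r$. Choose $\epsilon$ small and then $T$ large. □

*Proof of Theorem 3* Fix $\delta>0$, and take $d,T,M_n$ from Lemma 6. Given any rule, draw $z$ from $M_n$ independently of the data. Attach the observed labels to $H_0^{-1}(z)$, order each sample at random, and apply the rule to these artificial samples. This is a rank rule. By Lemma 6, its risk at $r$ exceeds by at most $\delta$ the average over $\xi$ of the original risk at

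$$F_0=J^{-1}\circ G_\xi\circ H_0.$$

To prove (i) and (ii), it remains to choose $H_0$, independently of $r$, so that all these references belong to $\mathcal F(\gamma,Q_0)$ for large $n$.

With $H=G_\xi\circ H_0$ and $\Theta_\xi=(\log H')\circ H^{-1}$, we have

$$\log q=\log J'-\Theta_\xi\circ J.\tag{24}$$

For (i), take $H_0$ to be the identity. Then $\Theta_\xi\to0$ in every $C^k$, uniformly on $\mathcal C$. By (P1), $\|\log q\|_\beta\le\|\log J'\|_\beta+o(1)$. The first term on the right is bounded uniformly over $\mathcal R$, independently of $\delta$. Since $\|\cdot\|_\gamma\le\|\cdot\|_\beta$, this proves (i).

For (ii), take $H_0=J_*$, the function $J$ that corresponds to $r_*$. Then $\Theta_0\circ J_*=\log J_*'$. Consider any sequence $r=r_*+g_n\in\mathcal R_n$ and any sequence of points $\xi\in\mathcal C$. Equation (24) becomes

$$\log q=\log(1+c_ng_n)-(\Theta_\xi\circ J-\Theta_0\circ J_*),\qquad c_n=\frac{\alpha}{1-\alpha+\alpha r_*}.$$

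Here $c_n\to c$ and $\Theta_\xi-\Theta_0\to0$ in every $C^k$. The difference $J-J_*$ is bounded in $H^{\beta+1}$ and tends to zero uniformly, so it tends to zero in $H^\beta$. By (P1),

$$\log q=cg_n+o(1)\quad\text{in }H^\beta.$$

If $\gamma<\beta$, this gives $\|\log q\|_\gamma\to0$. If $\gamma=\beta$, extend $c$ to a smooth function of compact support whose supremum norm is arbitrarily close to $\max_{[0,1]}c$. Then (P2) gives

$$\limsup\|\log q\|_\beta^2\le Q\max_{[0,1]}c^2=\bar\tau<Q_0.$$

This proves (ii).

For (iii), choose a short interval $I$ near a minimizer of $r_*$, so that $\tau<\tau_I$. By Theorem 1(ii),

$$\delta:=\{\Gamma_I(\infty)-\Gamma_I(\tau)\}/2>0.$$

Take $M$ from Lemma 2, applied with $\gamma=0$ and this $\delta$. Consider the loss

$$W(r,\tilde r)=\min\left\{M^{-1}h^{-2\beta}\int_I(\tilde r-r)^2,\ 1\right\}.$$

The risk of a rank rule does not depend on $F_0$, so its maximal risk is at least $\{\Gamma_I(\infty)-\delta\}/M-o(1)$. By Theorem 2(i), the maximal risk of $\hat r$ is at most $\Gamma_I(\tau)/M+o(1)$. Hence $\liminf\Delta_n\ge\delta/M>0$. □
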